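# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR INTEGRATED SQUARE ERROR OF KERNEL ESTIMATORS OF SMOOTH DENSITIES UNDER POLYNOMIAL ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider a strictly stationary sequence $\{X_n\}$ of random vectors in $R^p$ with marginal density $f$, and write $\mathcal M_a^b=\sigma(X_a,\dots,X_b)$. The sequence is absolutely regular if

$$\beta(n)=E\Big[\sup_{B\in\mathcal M_n^\infty}|P(B\mid\mathcal M_{-\infty}^0)-P(B)|\Big]\longrightarrow0 .\tag{1.1}$$

Our subject is the central limit theorem (C.L.T.) for the integrated square error

$$I_n=\int\{f_n(x)-f(x)\}^2dx\tag{1.2}$$

of a kernel estimator $f_n$ with bandwidth $h$.

For independent observations the problem goes back to Bickel and Rosenblatt (1973). Hall (1984) treated it by viewing a degenerate $U$-statistic as a martingale. Takahata and Yoshihara (1987), cited below as TY, carried his method over to exponentially decreasing $\beta(n)$. Tenreiro (1997) also deduced results for $I_n$ from C.L.T.s for degenerate $U$-statistics of dependent data. For further theorems of that kind see Fan and Li (1999) and Kim, Luo and Kim (2011), and for a related test statistic see Neumann and Paparoditis (2000).

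In this paper we give a shorter proof of the limit theorem of TY. We suppose that $f$ is bounded and that the bias is uniformly $O(h^2)$; TY rely on such regularity through Hall's estimates. Their mixing and bandwidth conditions are relaxed to $\sum j^2\beta(j)<\infty$, $h\to0$ and $nh^p\to\infty$.

One clause of their theorem cannot be kept. It says that a limiting variance $\sigma_2^2$ always exists, and we show by an example that this is false. We prove the clause when the pairs $(X_0,X_j)$ have densities. The C.L.T. itself is proved without that assumption, whenever the variances occurring in it exist.

The idea is to leave $I_n$ as one squared norm in $L^2(R^p)$, and to make the blocks independent *before* forming a martingale. Then at most four dependent observations occur in any moment estimate, where TY need eight, and no Rosenthal-type inequality is required. Moreover, a single martingale carries both the linear and the quadratic part of $I_n$, so all three bandwidth regimes are settled together.

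The ingredients are known. The passage from Bernstein's blocks to independent ones is standard (cf. Eberlein (1984)). Lemma 2 uses the gap-splitting argument of Yoshihara (1976). Lemma 3 is Hall's martingale argument, written with covariance operators as in Bai and Saranadasa (1996), Chen and Qin (2010) and Xu, Zhang and Wu (2014). Closest in method is the work on mean tests for high-dimensional time series. Wang and Shao (2020) normalize by the Hilbert–Schmidt norm of a long-run covariance, and Zhang, Chen and Qiu (2025) combine coupling with a martingale C.L.T.

## 2. The main results.

The kernel $K$ is a bounded non-negative function on $R^p$ with

$$\int K(z)dz=1,\qquad\int z_iK(z)dz=0,\qquad\int z_iz_jK(z)dz=2\tau\delta_{ij},\tag{2.1}$$

and the estimator, with $h=h(n)$, is

$$f_n(x)=\frac1{nh^p}\sum_{i=1}^nK(x,X_i),\qquad K(x,y)=K\Big(\frac{x-y}h\Big).\tag{2.2}$$

We write $b=Ef_n-f$ for the bias, and put

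$$g(x)=h^{-2}\int K(z)b(x+hz)dz,\qquad L(z)=\int K(u)K(u+z)du,$$

$$H(x,y)=\int\{K(u,x)-EK(u,X_1)\}\{K(u,y)-EK(u,X_1)\}du,\qquad S_n=\sum_{1\le j<i\le n}H(X_i,X_j).$$

**Condition A.**

A(i). $\sum_jj^2\beta(j)<\infty$.

A(ii). $h\to0$ and $nh^p\to\infty$.

A(iii). $f$ is bounded and $\sup_x|b(x)|=O(h^2)$.

By Taylor's formula, A(iii) holds if $f$ and its second derivatives are bounded and continuous. Define non-negative numbers $\sigma_{1n},\sigma_{2n},\sigma_0$ by

$$\tau^2\sigma_{1n}^2=\frac1n\operatorname{Var}\sum_{j=1}^ng(X_j),\qquad\sigma_{2n}^2=\frac{2\operatorname{Var}S_n}{n^2h^{3p}},\qquad\sigma_0^2=\int f^2dx\int L^2dz.\tag{2.3}$$

Let $\sigma_1$ and $\sigma_2$ be the finite limits of $\sigma_{1n}$ and $\sigma_{2n}$, when they exist. The norming constants are

$$d(n)=\begin{cases}n^{1/2}h^{-2}&\text{if }nh^{p+4}\to\infty,\\ nh^{p/2}&\text{if }nh^{p+4}\to0,\\ n^{(p+8)/(2(p+4))}&\text{if }nh^{p+4}\to\lambda\in(0,\infty).\end{cases}\tag{2.4}$$

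**Theorem.** *Assume Condition A.*

(a) *The sequences $\sigma_{1n}$ and $\sigma_{2n}$ are bounded, and $\liminf\sigma_{2n}\ge\sigma_0>0$. If $(X_0,X_j)$ has a density for every $j\ge1$, then $\sigma_2$ exists and equals $\sigma_0$.*

(b) *With $Z$ a standard normal variable,*

$$d(n)\{I_n-EI_n\}\xrightarrow{D}\begin{cases}2\tau\sigma_1Z&\text{if }nh^{p+4}\to\infty,\\ 2^{1/2}\sigma_2Z&\text{if }nh^{p+4}\to0,\\ \big(4\tau^2\sigma_1^2\lambda^{4/(p+4)}+2\sigma_2^2\lambda^{-p/(p+4)}\big)^{1/2}Z&\text{if }nh^{p+4}\to\lambda\in(0,\infty),\end{cases}\tag{2.5}$$

*provided that the limits $\sigma_i$ appearing in the relevant line exist. The same holds along any subsequence on which they exist.*

**Remark 1.** TY assume $\beta(n)=O(e^{-\gamma n})$, $nh^p(\log n)^{-3}\to\infty$ and $h^p(\log n)^2\to0$, which imply A(i) and A(ii). They state no condition on $f$, but one is needed, since $I_n=\infty$ if $f\notin L^2$. Their proof quotes bounds which Hall obtained for bounded $f$ with bounded, uniformly continuous second derivatives. A(iii) is weaker than this.

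In (2.3)–(2.5) evident misprints in exponents have been corrected. We read their $ES_n^2$ as $\operatorname{Var}S_n$, because it is the centred sum that enters their decomposition of $I_n-EI_n$.

**Remark 2.** Suppose, in addition to Condition A, that $f$ has bounded continuous second derivatives. Taylor's formula gives $g\to\tau\Delta f$ pointwise and boundedly, where $\Delta$ is the Laplacian. Since $|\operatorname{Cov}(g(X_0),g(X_j))|\le c\beta(j)$, dominated convergence shows that $\sigma_1$ exists and

$$\sigma_1^2=\sum_{j=-\infty}^\infty\operatorname{Cov}(\Delta f(X_0),\Delta f(X_j)).$$

If the pairs also have densities, (2.5) therefore holds with both constants explicit.

**Remark 3.** Without an assumption on the pairs, $\sigma_2$ need not exist. The Example in the Appendix is 1-dependent, has a normal marginal and satisfies every hypothesis of TY, yet $d(n)\{I_n-EI_n\}$ has no limit law. The bound $ch^{4p}$ preceding their (A.18) fails for it. Whenever that bound is valid, our proof also gives $\sigma_2=\sigma_0$; see the note after Proposition 3.3.

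Section 3 derives Theorem from three lemmas, which are proved in the Appendix.

## 3. Proof of Theorem.

Condition A is in force from now on, and $c$ denotes constants independent of $n$ and of all indices. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of both $L^2(R^p)$ and $L^2(R^{2p})$. An element of the latter space is also an integral operator, with Hilbert–Schmidt norm $\|\cdot\|$ and operator norm $\|\cdot\|_{op}\le\|\cdot\|$.

Put $\beta(0)=1$. Mixing is used only in the following form, obtained from (1.1) by conditioning on the past. If the random vectors $\zeta$ and $\zeta'$ are measurable with respect to $\mathcal M_{-\infty}^i$ and $\mathcal M_{i+j}^\infty$, then

$$\sup_D|P_{(\zeta,\zeta')}(D)-(P_\zeta\times P_{\zeta'})(D)|\le\beta(j).\tag{3.1}$$

Let $\delta=h^p$ and

$$\varphi_x=\delta^{-1/2}K(\cdot,x),\qquad\mu=E\varphi_{X_0},\qquad\xi_i=\varphi_{X_i}-\mu,\qquad\eta_i=g(X_i)-Eg(X_i).$$

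Then $\langle\varphi_x,\varphi_y\rangle=L((x-y)/h)$, where $L$ is a bounded probability density. Thus $\|\xi_i\|\le c$, and $|\eta_i|\le c$ by A(iii). Put $T_A=\sum_{i\in A}\xi_i$ and $T_\ell=\xi_1+\dots+\xi_\ell$. The quantity to be studied is

$$W_n=d(n)I_n=\|w+\theta T_n\|^2,\qquad w=d(n)^{1/2}b,\quad\theta=\frac{d(n)^{1/2}}{n\delta^{1/2}}.\tag{3.2}$$

With $\rho_1=d(n)h^2n^{-1/2}$ and $\rho_2=d(n)/(n\delta^{1/2})$ we have

$$\theta\langle\xi_i,w\rangle=\frac{\rho_1\eta_i}{n^{1/2}},\qquad\theta^2=\frac{\rho_2}{n\delta^{1/2}}.\tag{3.3}$$

In the three cases of (2.4), respectively,

$$(\rho_1^2,\rho_2^2)\longrightarrow(1,0),\quad(0,1),\quad(\lambda^{4/(p+4)},\lambda^{-p/(p+4)}).\tag{3.4}$$

Next, let $C_a=E\,\xi_0\otimes\xi_a$. Lemma 1 and (3.1) give

$$\|C_a\|\le c\delta^{1/2}\beta(|a|)^{1/2},\qquad\|C_a\|_{op}\le c\delta,\qquad|E\eta_0\eta_a|\le c\beta(|a|).\tag{3.5}$$

By A(i) and Schwarz's inequality, $\sum\beta(j)^{1/2}<\infty$. Hence the numbers

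$$u_n=\Big(\sum_{a=-\infty}^\infty E\eta_0\eta_a\Big)^{1/2},\qquad v_n=\delta^{-1/2}\Big\|\sum_{a=-\infty}^\infty C_a\Big\|$$

are bounded. The covariance of $T_\ell$ is $\Gamma_\ell=\sum_{|a|<\ell}(\ell-|a|)C_a$. So, for any $\ell=\ell(n)\to\infty$, (3.5) and dominated convergence yield

$$\frac1\ell E\Big(\sum_{i=1}^\ell\eta_i\Big)^2=u_n^2+o(1),\qquad\frac{\|\Gamma_\ell\|}{\ell\delta^{1/2}}=v_n+o(1),\qquad\frac{\|\Gamma_\ell\|_{op}}{\ell\delta^{1/2}}\to0.\tag{3.6}$$

Three facts remain to be shown:

- (i) any $o(n)$ terms may be deleted from $T_n$ (Proposition 3.1),
- (ii) $W_n$ obeys the C.L.T. (Proposition 3.2),
- (iii) $u_n$ and $v_n$ give the constants of Theorem (Proposition 3.3).

**Proposition 3.1.** *For every $B\subset\{1,\dots,n\}$,*

$$\operatorname{Var}\big(W_n-\|w+\theta(T_n-T_B)\|^2\big)\le c\Big(\frac{|B|}n+\frac1{n\delta}\Big).$$

*In particular, taking $B=\{1,\dots,n\}$, we have $\operatorname{Var}W_n\le c$.*

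**Proof.** The difference equals

$$2\theta\langle T_B,w\rangle+2\theta^2\langle T_n,T_B\rangle-\theta^2\langle T_B,T_B\rangle.$$

By (3.3) and (3.5), the first term has variance at most $c|B|/n$. By Lemma 2, each of the others has variance at most $c\theta^4(n|B|\delta+n)$. Finally, $\theta^4\le c/(n^2\delta)$. ∎

**Proposition 3.2.** *If $\rho_1u_n\to s_1$ and $\rho_2v_n\to s_2$ along some sequence of values of $n$, then along that sequence*

$$W_n-EW_n\xrightarrow{D}N(0,4s_1^2+2s_2^2).$$

**Proof.** Let $r=\lfloor n^{1/4}\rfloor$. Since $\beta$ is non-increasing, A(i) gives $j^3\beta(j)\to0$. Thus $r^3\beta(\lceil\epsilon r\rceil)\to0$ for each fixed $\epsilon>0$. Letting $\epsilon$ decrease slowly, we find positive integers $m=o(r)$ with $r^3\beta(m)\to0$. For $k=\lfloor n/(r+m)\rfloor$ we then have

$$kr/n\to1,\qquad k\beta(m)\to0.$$

Take $k$ intervals $J_1,\dots,J_k$ of length $r$ in $\{1,\dots,n\}$, separated by gaps of length $m$. They omit only $o(n)$ indices. By Proposition 3.1, $W_n$ differs from $\|w+\sum_\alpha\theta T_{J_\alpha}\|^2$ by a non-random term plus $o_P(1)$.

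Let $Y_1,\dots,Y_k$ be independent copies of $\theta T_r$. Applying (3.1) at each gap, we see that their joint law is within $k\beta(m)$ of that of $(\theta T_{J_\alpha})_{\alpha\le k}$ in total variation. We may therefore consider

$$\Big\|w+\sum_\alpha Y_\alpha\Big\|^2=\|w\|^2+\sum_\alpha\|Y_\alpha\|^2+2\sum_\alpha\Big\langle Y_\alpha,\,w+\sum_{\gamma<\alpha}Y_\gamma\Big\rangle.\tag{3.7}$$

By Lemma 2, the first sum on the right has variance at most

$$ck\theta^4(r^2\delta+r)\le c\Big(\frac rn+\frac1{n\delta}\Big)\to0.$$

To the last sum we apply Lemma 3, with $\Gamma=\theta^2\Gamma_r$. Its hypotheses are read off from (3.3) and (3.6):

$$\|Y_1\|^2\le\frac{cr^2}{n\delta^{1/2}}\le\frac c{(n\delta)^{1/2}}\to0,\qquad|\langle Y_1,w\rangle|\le\frac{cr}{n^{1/2}}\to0,$$

$$k\|\Gamma\|_{op}\to0,\qquad k\langle\Gamma w,w\rangle\to s_1^2,\qquad k\|\Gamma\|\to s_2.$$

It follows that $W_n-a_n\xrightarrow{D}N(0,4s_1^2+2s_2^2)$ for some constants $a_n$.

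It remains to replace $a_n$ by $EW_n$. Since $\operatorname{Var}W_n\le c$, both $W_n-EW_n$ and $W_n-a_n$ are tight, so $EW_n-a_n$ is bounded. Hence $W_n-a_n$ is bounded in mean square and is uniformly integrable. Its mean $EW_n-a_n$ therefore tends to $0$. ∎

**Proposition 3.3.** *We have $\tau\sigma_{1n}=u_n+o(1)$, $\sigma_{2n}=v_n+o(1)$ and $\liminf v_n\ge\sigma_0$. If $(X_0,X_j)$ has a density for every $j\ge1$, then $v_n\to\sigma_0$.*

**Proof.** The first relation is contained in (3.6). For the second, write

$$2S_n/\delta=\|T_n\|^2-\sum_{i=1}^n\|\xi_i\|^2.$$

The two terms on the right have variances $2\|\Gamma_n\|^2+O(n)$, by Lemma 2, and $O(n)$, by (3.1). Taking standard deviations, we get $n\delta^{1/2}\sigma_{2n}=\|\Gamma_n\|+O(n^{1/2})$. Now use (3.6) and $n\delta\to\infty$.

Put $P_a=E\,\varphi_{X_0}\otimes\varphi_{X_a}$. This is a non-negative function, and $\|P_a-C_a\|=\|\mu\|^2\le c\delta$. By continuity of translation in $L^2$,

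$$\delta^{-1}\|P_0\|^2=\int L^2(z)\int f(x)f(x+hz)\,dx\,dz\to\sigma_0^2.\tag{3.8}$$

Non-negativity gives $\|\sum_{|a|\le N}P_a\|\ge\|P_0\|$. Hence, by (3.5),

$$\liminf v_n\ge\sigma_0-c\sum_{j>N}\beta(j)^{1/2}$$

for each $N$, and the lower bound follows.

Finally, let $a\ne0$ and let $(X_0,X_a)$ have density $q$. Splitting the integral according as $q(x,y)\le M$ or not, we obtain

$$\|P_a\|^2=\int L\Big(\frac{x-x'}h\Big)L\Big(\frac{y-y'}h\Big)q(x,y)q(x',y')\,dx\,dy\,dx'dy'\le M\delta^2+c\delta\int_{\{q>M\}}q.$$

As $M$ is arbitrary,

$$\|C_a\|^2=o(\delta)\qquad\text{for each }a\ne0.\tag{3.9}$$

By (3.5), (3.8) and dominated convergence, (3.9) implies $v_n\to\sigma_0$. ∎

Note that the densities were used only to get (3.9). The bound of TY mentioned in Remark 3 says, for equal lags, that $\|C_a\|^2\le c\delta^2$. So it too implies (3.9).

Part (a) of Theorem follows from Proposition 3.3 and the boundedness of $u_n$ and $v_n$. Part (b) follows from Propositions 3.2 and 3.3 together with (3.2) and (3.4). ∎

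## Appendix

**Lemma 1.** *For all $a$, $\|C_a\|_{op}\le c\delta$ and $\|C_a\|^2\le c\delta\beta(|a|)$.*

**Proof.** Since $f$ is bounded and $\int\varphi_0=\delta^{1/2}$, Young's convolution inequality gives, for $\psi\in L^2(R^p)$,

$$E\langle\xi_0,\psi\rangle^2\le c\int\langle\varphi_x,\psi\rangle^2dx\le c\delta\|\psi\|^2.$$

The first bound follows by Schwarz's inequality and stationarity.

Let $\nu$ be the law of $(X_0,X_a)$ minus the product of its marginals. Then $C_a=\int\varphi_x\otimes\varphi_y\,d\nu(x,y)$. As $L$ is bounded,

$$\|C_a\|^2\le c\iint L\Big(\frac{x-x'}h\Big)\,d|\nu|(x',y')\,d|\nu|(x,y).$$

The first marginal of $|\nu|$ has density at most $2f$, so the inner integral is at most $c\delta$. The total mass of $|\nu|$ is at most $2\beta(|a|)$ by (3.1). ∎

**Lemma 2.** *Let $A,B\subset\{1,\dots,N\}$ and $\Gamma_{AB}=E\,T_A\otimes T_B$. Then, uniformly in $n,N,A,B$,*

$$\operatorname{Var}\langle T_A,T_B\rangle=\langle\Gamma_{AA},\Gamma_{BB}\rangle+\langle\Gamma_{AB},\Gamma_{BA}\rangle+O(N)\le c(|A||B|\delta+N).\tag{A.1}$$

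**Proof.** Let $\{\xi_i'\}$ be an independent copy of the sequence $\{\xi_i\}$. The variance minus the two inner products is the sum, over $i,s\in A$ and $j,t\in B$, of the fourth cumulants

$$\kappa=E\big[\langle\xi_i,\xi_j\rangle\langle\xi_s,\xi_t\rangle-\langle\xi_i,\xi_j\rangle\langle\xi_s',\xi_t'\rangle-\langle\xi_i,\xi_j'\rangle\langle\xi_s,\xi_t'\rangle-\langle\xi_i,\xi_j'\rangle\langle\xi_s',\xi_t\rangle\big].$$

Arrange the four indices in non-decreasing order, and let $d$ be the largest gap between neighbours. If $d\ge1$, make the variables on the two sides of that gap independent, in both copies. The integrand is bounded, so by (3.1) this changes $\kappa$ by at most $c\beta(d)$.

After the change $\kappa$ is zero, because the $\xi$'s are centred. Indeed, if one side holds a single index, all four terms have mean zero. If each side holds two, the first term cancels one of the others in mean, and the remaining two have mean zero.

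Thus $|\kappa|\le c\beta(d)$, and this is trivially true for $d=0$ as well. At most $cN(d+1)^2$ quadruples have largest gap $d$, so A(i) gives the equality in (A.1). The inequality follows from Lemma 1, since

$$\|\Gamma_{AB}\|\le\sum_{i\in A,\,j\in B}\|C_{j-i}\|\le c\delta^{1/2}\min(|A|,|B|).\qquad∎$$

The next lemma uses the martingale C.L.T. in the following form (Dvoretzky (1972); see also Hall and Heyde (1980), Chapter 3). *For each $n$ let $D_1,\dots,D_k$ be martingale differences. If the sum of their conditional variances tends in probability to a constant $s^2\ge0$, and $\sum_\alpha ED_\alpha^4\to0$, then $\sum_\alpha D_\alpha\xrightarrow{D}N(0,s^2)$.*

**Lemma 3.** *For each $n$ let $w\in L^2(R^p)$, and let $Y_1,\dots,Y_k$ be independent, identically distributed, centred random elements of $L^2(R^p)$ with covariance operator $\Gamma$. Suppose that $k\to\infty$, $k\langle\Gamma w,w\rangle\to s_1^2$ and $k\|\Gamma\|\to s_2$. Suppose also that $\|Y_1\|$, $|\langle Y_1,w\rangle|$ and $k\|\Gamma\|_{op}$ are bounded by constants $\epsilon=\epsilon_n\to0$. Then*

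$$\sum_{\alpha=1}^k\Big\langle Y_\alpha,\,w+\sum_{\gamma<\alpha}Y_\gamma\Big\rangle\xrightarrow{D}N\big(0,s_1^2+\tfrac12s_2^2\big).$$

**Proof.** We have $E\langle Y_1,Y_2\rangle^2=E\langle\Gamma Y_1,Y_1\rangle=\|\Gamma\|^2\le ck^{-2}$. Also $|\langle Y_1,Y_2\rangle|\le\epsilon^2$ and $0\le\langle\Gamma Y_1,Y_1\rangle\le\epsilon^3/k$. Hence

$$E\langle Y_1,Y_2\rangle^4\le c\epsilon^4k^{-2},\qquad E\langle\Gamma Y_1,Y_1\rangle^2\le c\epsilon^3k^{-3}.\tag{A.2}$$

The summands $D_\alpha$ in the lemma are martingale differences, with conditional variances

$$V_\alpha=\langle\Gamma w,w\rangle+2\sum_{\gamma<\alpha}\langle\Gamma w,Y_\gamma\rangle+\sum_{\gamma<\alpha}\langle\Gamma Y_\gamma,Y_\gamma\rangle+2\sum_{\gamma'<\gamma<\alpha}\langle\Gamma Y_\gamma,Y_{\gamma'}\rangle.$$

Therefore

$$\sum_\alpha EV_\alpha=k\langle\Gamma w,w\rangle+\tfrac12k(k-1)\|\Gamma\|^2\to s_1^2+\tfrac12s_2^2.$$

Each of the three sums in $V_\alpha$ has uncorrelated terms. The variances of these three parts are thus at most

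$$4k\langle\Gamma^3w,w\rangle,\qquad kE\langle\Gamma Y_1,Y_1\rangle^2,\qquad2k^2\operatorname{tr}\Gamma^4.$$

All three are $O(\epsilon^2k^{-2})$, by (A.2) and $\|\Gamma\|_{op}\le\epsilon/k$. So $\sum_\alpha V_\alpha$ has standard deviation $O(\epsilon)$, and it tends to $s_1^2+\frac12s_2^2$ in probability.

Given $Y_\alpha$, the variable $D_\alpha-\langle Y_\alpha,w\rangle$ is a sum of fewer than $k$ independent centred terms. Consequently

$$ED_\alpha^4\le8\big\{\epsilon^2\langle\Gamma w,w\rangle+kE\langle Y_1,Y_2\rangle^4+3k^2E\langle\Gamma Y_1,Y_1\rangle^2\big\}=O(\epsilon^2/k),$$

and the martingale C.L.T. applies. ∎

The following example justifies Remark 3. It is not used in the proof of Theorem.

**Example.** Let $p=1$ and let $K$ be the uniform density on $[-4,4]$, so that $L(z)=(8-|z|)_+/64$. Let $h=2^{-l}$ with $l=\lfloor\frac12\log_2n\rfloor$. The bandwidth conditions of TY hold, and $nh^5\to0$.

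Let $\pi$ be the map of the unit interval which keeps the first two binary digits and, for each $j\ge1$, reverses the order of the digits in places $2^j+1,\dots,2^{j+1}$. It preserves Lebesgue measure. Let $Q$ be the standard normal quantile function. Take uniform variables $U_i$ on $(0,1)$ and fair coins $e_i$, all independent, and put

$$X_i=Q(U_i)\ \text{ if }e_i=0,\qquad X_i=Q(\pi U_{i-1})\ \text{ if }e_i=1.$$

This sequence is strictly stationary and 1-dependent. Its marginal is standard normal, so $\sigma_1$ exists by Remark 2.

Given the coins, $X_0$ and $X_1$ are independent unless $(e_0,e_1)=(0,1)$. Hence $C_a=0$ for $|a|\ge2$, and $C_1=\frac14(G-\mu\otimes\mu)$, where $G=E\,\varphi_{Q(U_0)}\otimes\varphi_{Q(\pi U_0)}\ge0$. Moreover,

$$\|G\|^2=E\,L\Big(\frac{Q(U_0)-Q(U_1)}h\Big)L\Big(\frac{Q(\pi U_0)-Q(\pi U_1)}h\Big).\tag{A.3}$$

(i) Let $l=3\cdot2^{j-1}$. The first $l$ digits of $U_0$ and of $\pi U_0$ together determine the first $4l/3$ digits of $U_0$. So $(U_0,\pi U_0)$ falls in any given dyadic square of side $h$ with probability at most $h^{4/3}$. The product in (A.3) vanishes unless $|U_0-U_1|\le8h$ and $|\pi U_0-\pi U_1|\le8h$. Thus $\|G\|^2\le ch^{4/3}$. Along these $n$, (3.9) holds and $\sigma_{2n}\to\sigma_0$.

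(ii) Let $l=2^j$. With probability $h/2$, $U_0$ and $U_1$ lie in the same dyadic interval of length $h$ inside $[\frac14,\frac34]$. The same is then true of $\pi U_0$ and $\pi U_1$. Since $Q'<4$ on $[\frac14,\frac34]$, both factors in (A.3) are at least $1/16$ on this event. Thus $\|G\|^2\ge h/512$. As $P_0$ and $G$ are non-negative, along these $n$ we have

$$\sigma_{2n}^2\ge h^{-1}\big(\|P_0\|^2+\tfrac1{16}\|G\|^2\big)+o(1)\ge\sigma_0^2+2^{-13}+o(1).$$

Hence $\sigma_2$ does not exist. By Theorem, $d(n)\{I_n-EI_n\}$ has two different normal laws as subsequential limits.
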